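# Proximal-Based Parallel Decomposition under Arbitrary Delays: The Parameter Rule and the Minimax Error

Claude

*Autonomous unpublished manuscript*

The proximal-based parallel decomposition methods converge when a sum of ratios, one for each block, is less than one, but they wait for all blocks at every iteration. We study linearly constrained separable convex problems whose blocks return their proximal subproblems to a coordinator at arbitrary times. We give an asynchronous scheme governed by the same sum rule, with each ratio weighted by the squared backlog of its block. Given bounds on the constraint matrices and on a primal-dual solution, we determine the least worst-case error attainable from proximal evaluations, up to an absolute constant. This holds for every schedule of return times, followed by two synchronous closing rounds. The lower bound covers randomized methods that know the schedule. Given a target accuracy, the scheme matches it without knowing the schedule. With constant parameters, the iterates converge whenever a KKT point exists and every block returns infinitely often. No smoothness, strong convexity, or bound on the delays is assumed.

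## 1. Introduction

We are concerned with the separable convex program

$$\min\ f(x):=\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^m A_ix_i=b,\tag{1}$$

where each $f_i$ is a closed proper convex function on a Euclidean space and may include the indicator of a constraint set. Decomposition methods access $f_i$ through its resolvent

$$v\mapsto\arg\min_x\ f_i(x)+\frac{1}{2t}\|x-v\|^2,\qquad t>0.\tag{2}$$

The first parallel decomposition method (FPDM) of He and Yuan [2], which contains the method of Chen and Teboulle [3], reads

$$\begin{aligned}x_i^{k+1}&=\arg\min_{x}\ f_i(x)-\langle\lambda^k-\beta(Ax^k-b),A_ix\rangle+\frac{r_i}{2}\|x-x_i^k\|^2,\\ \lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}-b).\end{aligned}\tag{3}$$

Working with two blocks, Ma, Ni, Zhu, and Yu [1] replaced the separate restrictions on the $r_i$ by the single rule

$$\sum_i\frac{\beta\|A_i^TA_i\|}{r_i}<1.\tag{4}$$

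The blocks thus share one budget, and a block can take longer steps if the others take shorter ones. The best constant in conditions of this kind was later studied by He, Ma, and Yuan [4].

In a distributed computation, however, the speed of (3) is set by its slowest block. In the principal component pursuit example of [1], one subproblem requires a singular value decomposition, while the others require only shrinkages and simple projections. Running times may also vary unpredictably. This raises two questions. Can the budget in (4) be spent on delays? If so, how close does the resulting method come to the best possible use of the processors?

Asynchronous decomposition has a large literature. Chen and Liu [5] proposed an asynchronous Chen–Teboulle method with bounded delays. Convergence under bounded delays was proved with strong convexity in [6], with smoothness in [7], and for general monotone inclusions by Combettes and Eckstein [8]. Delay-independent step sizes for coordinate methods and consensus ADMM appear in [9]. The closest rate result known to us is that of Zhang and Jaillet [10], whose blocks are updated at different fixed rates and whose bound involves a weighted average of these rates. For smooth stochastic optimization, Tyurin [11] obtained tight time complexities under arbitrary processor speeds. We know of no such result for (1).

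The contributions of this paper are the following.

- (i) We give an asynchronous parallel decomposition method (APDM) whose only requirement is a version of (4) weighted by squared backlogs (Theorem 4).

- (ii) Suppose that $\|A_i\|\le a_i$ and that some KKT point satisfies $\|x_i^*\|\le D_i$ and $\|\lambda^*\|\le R/2$. For every schedule, followed by two closing rounds, we show that the minimax value of $f(x)-f(x^*)+R\|Ax-b\|$ over methods that use one resolvent evaluation per job is, up to an absolute constant,
$$R\,\min_\mu\sum_{i=1}^m a_iD_i\Big(\sum_{I}\mu(I)^3\Big)^{1/2}.$$
Here $\mu$ ranges over probability measures on the time axis, and $I$ ranges over the time intervals occupied by the jobs of block $i$. Given $a_i$, $D_i$, and a target accuracy, APDM achieves this order with no information on the schedule (Theorems 6 and 8).

- (iii) With constant parameters satisfying (4), the iterates of APDM converge to a KKT point, provided one exists and every block returns infinitely often (Theorem 10).

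Section 2 describes the model and shows that tuning the parameters of (3) is not enough. Section 3 contains the main results. Section 4 evaluates the error formula on examples, and Section 5 concludes.

## 2. Preliminaries

*2.1. Schedules and the Error Measure.* A coordinator sends *jobs* to the blocks. A job of block $i$ consists of one evaluation of (2), together with products by $A_i$ and $A_i^T$. The arithmetic of the coordinator is not charged.

A *schedule* is a sequence of nonempty sets $S_0,\dots,S_K\subseteq[m]:=\{1,\dots,m\}$ with $S_0=[m]$. At *event* $k$, each block in $S_k$ returns its running job, if it has one, and may receive a new one. The other blocks keep working. A finite run ends with two closing events, $S_{K+1}=S_{K+2}=[m]$. That is, the coordinator waits for the running jobs, issues one last job to each block, and collects the results.

Fix positive numbers $a_i,D_i,R$, and put $w_i=a_iD_i$. Let $\mathcal C$ be the class of problems (1), in any dimensions, such that $\|A_i\|\le a_i$ and there is a pair $(x^*,\lambda^*)$ with

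$$A_i^T\lambda^*\in\partial f_i(x_i^*),\qquad Ax^*=b,\qquad\|x_i^*\|\le D_i,\qquad\|\lambda^*\|\le R/2.$$

The starting point has been moved to the origin. We measure the error by

$$\operatorname{err}(x)=f(x)-f(x^*)+R\|Ax-b\|.$$

Since $f(x)-f(x^*)\ge-\frac R2\|Ax-b\|$, this quantity bounds both $|f(x)-f(x^*)|$ and $\frac R2\|Ax-b\|$.

For each $i$, divide $\{0,\dots,K\}$ into consecutive intervals $I_{i,1},I_{i,2},\dots$, starting a new interval at every $k$ with $i\in S_k$. For a probability vector $\mu$ on $\{0,\dots,K\}$, define

$$\tau_i(\mu)=\Big(\sum_n\mu(I_{i,n})^3\Big)^{1/2},\qquad\Lambda=\min_\mu\sum_{i=1}^m w_i\,\tau_i(\mu).\tag{5}$$

We use the minimax theorem in the following form [17]: minimum and maximum commute for a continuous convex–concave function on a product of compact convex sets.

*2.2. The Sensitivity of the FPDM to Delays.* The obvious asynchronous version of (3) leaves $x_i$ unchanged when block $i$ is not ready. No condition on norms and parameters makes this version safe.

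**Lemma 1.** *For any $r_1,r_2,\beta>0$, there is a two-block problem with $f=0$, $b=0$, and $\|A_1\|=\|A_2\|=1$ on which this version has an unbounded trajectory. Block 2 is updated in every iteration, and block 1 never misses two iterations in a row.*

*Proof.* Take $A_1=\operatorname{diag}(1,\delta)$ and $A_2=\operatorname{diag}(1,0)$. The second coordinates of $x_1$ and $\lambda$ form a closed linear system. Over two iterations its matrix is

$$I+2\delta G_\chi+O(\delta^2),\qquad G_\chi=\begin{pmatrix}0&\chi/r_1\\-\beta&0\end{pmatrix},$$

where $\chi=1$ if block 1 is updated in both iterations and $\chi=1/2$ if it is updated only in the first. Put $\omega_\chi=\sqrt{\beta\chi/r_1}$. As $\delta\to0$, the power $\lfloor\pi/(4\delta\omega_\chi)\rfloor$ of this matrix tends to $\exp(\pi G_\chi/(2\omega_\chi))=G_\chi/\omega_\chi$. The product of the two limits has the eigenvalue $-\sqrt2$. For small $\delta$, alternating the two phases therefore gives an unbounded trajectory. $\square$

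## 3. Theoretical Results for Arbitrary Schedules

*3.1. The Parameter Rule of the APDM.* Every job will carry a weight, and a clock $M$ will record the total weight that each block ought to have received.

A job of block $i$ has a weight $c>0$, a parameter $r>0$, and two vectors $\hat u_i,\hat\lambda$ in the constraint space. Put $\kappa=r/a_i^2$. If the previous job of this block had parameter $r^-\le r$ and result $x^-$, put $x^\circ=(r^-/r)x^-$. For the first job, put $r^-=0$ and $x^\circ=0$. The block computes

$$x^+=\arg\min_x\ cf_i(x)+\langle\kappa(A_ix^\circ-\hat u_i)-c\hat\lambda,\,A_ix\rangle+\frac r2\|x-x^\circ\|^2.\tag{6}$$

As in (3), this is one evaluation of (2). Set

$$u^+=A_ix^+,\qquad\lambda^+=\hat\lambda-\frac\kappa c(u^+-\hat u_i).$$

With the job we associate two nonnegative quadratic functions of $z=(u_1,\dots,u_m,\lambda)$:

$$Q^{\rm out}(z)=\frac\kappa2\Big\|u_i-\hat u_i+\frac c\kappa(\lambda-\hat\lambda)\Big\|^2,\qquad Q^{\rm in}(z)=\frac\kappa2\|u_i-u^+\|^2+\frac{c^2}{2\kappa}\|\lambda-\lambda^+\|^2.$$

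The first is known when the job is issued, and the second when it returns.

Fix $\beta>0$ and $\theta\in(0,1)$. The coordinator stores the clock $M$, the parameters $r_i$, and the total weight $C_i$ issued so far to each block. All of these are initially zero. It also stores a quadratic function $\Psi$, initially $\|\lambda\|^2/(2\beta)$. Write $\kappa_i=r_i/a_i^2$ and $\mathcal F=\{z:\sum_iu_i=b\}$.

**APDM (event $k$).**

1. Add to $\Psi$ the function $Q^{\rm in}$ of every job returned at this event.
2. Increase $M$ and the $r_i$, or leave them unchanged, so that all $r_i$ are positive and
$$\sum_{i=1}^m\frac{\beta a_i^2(M-C_i)^2}{r_i}+\sum_{i\text{ running}}\frac{\beta a_i^2c_i^2}{\tilde r_i}\le\theta.\tag{7}$$
Here $c_i$ and $\tilde r_i$ are the weight and parameter of the job that block $i$ is still running. Add $\sum_i(\kappa_i^{\rm new}-\kappa_i^{\rm old})\|u_i\|^2$ to $\Psi$.
3. Compute the minimizer $\hat z=(\hat u_1,\dots,\hat u_m,\hat\lambda)$ of $\Psi$ on $\mathcal F$.
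4. To every $i\in S_k$ with $M>C_i$, issue the job with weight $M-C_i$, parameter $r_i$, and vectors $\hat u_i,\hat\lambda$. Subtract its $Q^{\rm out}$ from $\Psi$ and set $C_i=M$.

Step 4 does not change the left side of (7), and Step 1 can only decrease it. After event 0, it is therefore always admissible to increase nothing. We do so at event $K+1$, and at event $K+2$ we perform only Step 1.

Let $M_k$ denote the clock after event $k$. At the end, the job weights of every block sum to $M_K$. The output is

$$\bar x_i=\frac1{M_K}\sum_{\text{jobs of block }i}c\,x^+.$$

Step 3 involves no matrices. Indeed, $\Psi$ always has the form

$$\sum_i\Big(\frac{h_i}2\|u_i\|^2-C_i\langle u_i,\lambda\rangle-\langle v_i,u_i\rangle\Big)+\frac{h_0}2\|\lambda\|^2-\langle v_0,\lambda\rangle+\text{const},$$

with scalars $h_i$. Its minimizer on $\mathcal F$ satisfies $u_i=(v_i+C_i\lambda+\zeta)/h_i$, $\sum_iu_i=b$, and $h_0\lambda-\sum_iC_iu_i=v_0$. This is a $2\times2$ system with scalar coefficients for the vectors $\lambda$ and $\zeta$.

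Put $P_i=I-A_i^TA_i/a_i^2\succeq0$ and $\|x\|_{P_i}^2=\langle x,P_ix\rangle$.

**Lemma 2.** *For every job of block $i$ and every $(x,\lambda)$, with $z=(A_1x_1,\dots,A_mx_m,\lambda)$, one has*

$$\begin{aligned}c\big[f_i(x^+)-f_i(x_i)-\langle\lambda,A_i(x^+-x_i)\rangle\big]\le{}&Q^{\rm out}(z)-Q^{\rm in}(z)\\&+\frac r2\big(\|x_i-x^\circ\|_{P_i}^2-\|x_i-x^+\|_{P_i}^2-\|x^+-x^\circ\|_{P_i}^2\big).\end{aligned}\tag{8}$$

*Proof.* The optimality condition of (6) can be written as

$$A_i^T\lambda^+-\frac rcP_i(x^+-x^\circ)\in\partial f_i(x^+).\tag{9}$$

Hence the left side of (8) is at most

$$c\langle\lambda-\lambda^+,u_i-u^+\rangle+r\langle P_i(x^+-x^\circ),x_i-x^+\rangle.$$

The second term equals the second line of (8). Since $\hat u_i+(c/\kappa)\hat\lambda=u^++(c/\kappa)\lambda^+$, we may replace $(\hat u_i,\hat\lambda)$ by $(u^+,\lambda^+)$ in $Q^{\rm out}$. Expanding the square shows that the first term equals $Q^{\rm out}(z)-Q^{\rm in}(z)$. $\square$

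**Lemma 3.** *Under (7), Step 3 is well defined. Step 4 changes neither the minimizer nor the minimum of $\Psi$ on $\mathcal F$. Moreover, $\Psi\ge0$ on $\mathcal F$ at all times.*

*Proof.* A completed job contributes $-c\langle u_i,\lambda\rangle$ to the quadratic part of $\Psi$. With $\tilde\kappa_i=\tilde r_i/a_i^2\le\kappa_i$, the quadratic part after Step 4 is therefore

$$\frac{\|\lambda\|^2}{2\beta}+\sum_i\big(\kappa_i\|u_i\|^2-C_i\langle u_i,\lambda\rangle\big)-\sum_{i\text{ running}}\Big(\frac{\tilde\kappa_i}2\|u_i\|^2+\frac{c_i^2}{2\tilde\kappa_i}\|\lambda\|^2\Big).$$

It does not depend on $\hat z$. The directions of $\mathcal F$ satisfy $\sum_iu_i=0$, so on them we may replace $-C_i$ by $M-C_i$. By (7), the quadratic part is then at least

$$\sum_i\frac{\kappa_i}2\Big\|u_i+\frac{M-C_i}{\kappa_i}\lambda\Big\|^2+\frac{1-\theta}{2\beta}\|\lambda\|^2,\tag{10}$$

which is positive definite. Before Step 4 the quadratic part is at least as large, so Step 3 has a unique solution $\hat z$.

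Each function subtracted in Step 4 vanishes at $\hat z$ together with its gradient. Thus $\hat z$ remains stationary on $\mathcal F$, with the same value, and by (10) it remains the minimizer. Finally, $\Psi$ is initially nonnegative, and Steps 1 and 2 add nonnegative functions. $\square$

**Theorem 4.** *Let $\|A_i\|\le a_i$ and let $x^*$ solve (1). On any schedule, if (7) holds at every event and $M_K>0$, then*

$$\operatorname{err}(\bar x)\le\frac1{M_K}\Big(\sum_{i=1}^mr_i\|x_i^*\|^2+\frac{R^2}{2\beta}\Big),\tag{11}$$

*where the $r_i$ are the final parameters.*

*Proof.* Sum (8) over all jobs, with $x=x^*$. Then $z\in\mathcal F$. By Jensen's inequality, the left sides add up to at least

$$M_K\big[f(\bar x)-f(x^*)-\langle\lambda,A\bar x-b\rangle\big].$$

The updates of $\Psi$ and Lemma 3 give

$$\sum_{\rm jobs}(Q^{\rm out}-Q^{\rm in})(z)=\frac{\|\lambda\|^2}{2\beta}+\sum_i\kappa_i\|A_ix_i^*\|^2-\Psi_{\rm final}(z)\le\frac{\|\lambda\|^2}{2\beta}+\sum_i\kappa_i\|A_ix_i^*\|^2.$$

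By convexity and the definition of $x^\circ$,

$$r\|x_i^*-x^\circ\|_{P_i}^2\le r^-\|x_i^*-x^-\|_{P_i}^2+(r-r^-)\|x_i^*\|_{P_i}^2.$$

The remaining terms of block $i$ therefore telescope to at most $\frac{r_i}2\|x_i^*\|_{P_i}^2$. Now use $\kappa_i\|A_ix_i^*\|^2+r_i\|x_i^*\|_{P_i}^2=r_i\|x_i^*\|^2$ and take the supremum over $\|\lambda\|\le R$. $\square$

*Remark 5.* If $a_i=\|A_i\|$, all blocks return at every event, and the clock advances by one, then the left side of (7) is exactly that of (4). In general, a late block takes a growing share of the budget, and the clock slows down only as that share crowds out the others. The multiplier update differs from the one in (3), even on a synchronous schedule. The identity behind Lemma 2 is the one that underlies Douglas–Rachford splitting [12] and the wave variables used for delays in control theory [13].

*3.2. The Choice of the Parameters.* A larger $r_i$ lets block $i$ fall further behind in (7), but it increases the numerator of (11). We let the observed delays settle this trade-off, by a square-root rule in the spirit of AdaGrad [14].

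Let $c_{i,1},c_{i,2},\dots$ be the job weights of block $i$, and put

$$Z_{i,n}=\sum_{j\le n}c_{i,j}^3,\qquad\varphi(\sigma,Z)=\frac{\sigma^2}{\sqrt{Z+\sigma^3}},\qquad y_{i,n}=\varphi(c_{i,n},Z_{i,n-1}),$$

with $\varphi(0,0)=0$. For fixed $Z\ge0$, the function $\varphi(\cdot,Z)$ is continuous and increases strictly from $0$ to $\infty$.

Given a target accuracy $\varepsilon>0$, take $\beta=\varepsilon/6$ and $\theta=1/2$. In Step 2 of each event $k\le K$, let $n_i$ be the number of jobs issued so far to block $i$. Increase $M$ until

$$\sum_{i=1}^mw_i\,\varphi(M-C_i,Z_{i,n_i})+\sum_{i\text{ running}}w_i\,y_{i,n_i}=1,\tag{12}$$

and then set

$$r_i=\frac{\varepsilon a_i}{3D_i}\sqrt{Z_{i,n_i}+(M-C_i)^3}.\tag{13}$$

These choices use only past events.

**Theorem 6.** *For every schedule and every problem in $\mathcal C$, the APDM with (12) and (13) satisfies*

$$M_K\ge\frac1{192\Lambda^2},\qquad\operatorname{err}(\bar x)\le\frac\varepsilon2+\frac{3R^2}{\varepsilon M_K}\le\frac\varepsilon2+\frac{576R^2\Lambda^2}{\varepsilon}.$$

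*In particular, $\operatorname{err}(\bar x)\le\varepsilon$ whenever $34R\Lambda\le\varepsilon$.*

*Proof.* The left side of (12) is initially zero. It is unchanged by Step 4, and it decreases strictly when a job returns. Hence (12) has a unique solution at each event, and the clock increases strictly. Every $i\in S_k$ thus receives a job when $k\le K$, and the $n$th job of block $i$ is issued at the first event of $I_{i,n}$.

Put $Z_i=Z_{i,n_i}+(M-C_i)^3$. This quantity is unchanged by Step 4 and increases with $M$, so $r_i$ is nondecreasing. By (13), the left side of (7) is half that of (12). Theorem 4 therefore applies.

While $M$ increases, the left side of (12) is at most one, and so

$$\frac{d}{dM}\sum_iw_i\sqrt{Z_i}=\frac32\sum_iw_i\,\varphi(M-C_i,Z_{i,n_i})\le\frac32.$$

From now on let $Z_i$ denote the final value. Integration gives

$$\sum_iw_i\sqrt{Z_i}\le\frac32M_K.\tag{14}$$

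Thus $\sum_ir_iD_i^2\le\varepsilon M_K/2$, and (11) yields the first error bound.

It remains to bound the clock from below. Include the closing job in the sequence $(c_{i,n})_n$, with weight zero if none is issued, so that $Z_i=\sum_nc_{i,n}^3$. Then

$$\sum_ny_{i,n}^{3/2}=\sum_n\frac{Z_{i,n}-Z_{i,n-1}}{Z_{i,n}^{3/4}}\le\int_0^{Z_i}s^{-3/4}\,ds=4Z_i^{1/4}.\tag{15}$$

Let $k\in I_{i,n}$. After event $k$, block $i$ is running its $n$th job, and $M_k-C_i\le c_{i,n+1}$. Its contribution to (12) is therefore at most $w_i(y_{i,n}+y_{i,n+1})$.

Average (12) over $k$ with the minimizing $\mu$ in (5). Using Hölder's inequality twice, together with (15) and (14), we obtain

$$\begin{aligned}1&\le\sum_iw_i\sum_n\mu(I_{i,n})(y_{i,n}+y_{i,n+1})\\&\le2\sum_iw_i\,\tau_i(\mu)^{2/3}\big(4Z_i^{1/4}\big)^{2/3}\\&=2\cdot4^{2/3}\sum_i\big(w_i\tau_i(\mu)\big)^{2/3}\big(w_i\sqrt{Z_i}\big)^{1/3}\le2\cdot4^{2/3}\Lambda^{2/3}\Big(\frac32M_K\Big)^{1/3}.\end{aligned}$$

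Cubing gives $1\le192\Lambda^2M_K$. The last assertion follows from $576/34^2<1/2$. $\square$

*3.3. The Lower Bound.* We use chains of hidden orthogonal directions and a random rotation, as in [15, 16]. The new point is to fit the chains to an arbitrary schedule, which the next lemma does by duality.

Put $L=K+1$ and $J=2L+1$, and define

$$\mathcal J_0=\{0,2,\dots,2L\},\qquad\mathcal J_i=\{2k-1:\ 1\le k\le L+1,\ i\in S_k\}\quad(i\in[m]).$$

**Lemma 7.** *There are a probability vector $\nu\in\mathbb R^J$ and vectors $g_i\in\mathbb R^J$ with $\|g_i\|\le w_i/2$ such that the partial sums $q_i(j)=\sum_{l\le j}\sqrt{\nu_l}\,g_{i,l}$ satisfy*

$$\min_{j\in\mathcal J_0}\sum_{i=1}^mq_i(j)-\sum_{i=1}^m\max_{j\in\mathcal J_i}q_i(j)\ge\frac{\Lambda}{8\sqrt3}.\tag{16}$$

*Proof.* Let $\mu$ be a probability vector on $\{0,\dots,L\}$. For each $i$, let $\gamma_i$ be a probability vector on $\{k:2k-1\in\mathcal J_i\}$. Define

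$$\Delta_{i,l}=\sum_{k:\,2k\ge l}\mu_k-\sum_{k:\,2k-1\ge l}\gamma_{i,k},\qquad H(\nu;\mu,\gamma)=\sum_iw_i\Big(\sum_{l=1}^J\nu_l\Delta_{i,l}^2\Big)^{1/2}.$$

The function $H$ is concave in $\nu$ and convex in $(\mu,\gamma)$.

Fix $(\mu,\gamma)$. Put $t_k=\mu_0+\dots+\mu_k$, $t_{-1}=0$, and $G_i(k)=\sum_{k'\le k}\gamma_{i,k'}$. For $0\le k\le L$,

$$\Delta_{i,2k}=G_i(k)-t_{k-1},\qquad\Delta_{i,2k+1}=G_i(k)-t_k,$$

and in particular $\Delta_{i,0}=0$. Choose $\nu_1=\mu_0$ and $\nu_{2k}=\nu_{2k+1}=\mu_k/2$ for $k\ge1$. The trapezoidal rule overestimates the integral of a convex function, so

$$\sum_l\nu_l\Delta_{i,l}^2\ge\sum_{k=0}^L\int_{t_{k-1}}^{t_k}(G_i(k)-t)^2\,dt\ge\frac1{12}\Big(\sum_n\mu(I_{i,n})^3+\mu_L^3\Big).$$

The second inequality holds because $G_i$ is constant on each $I_{i,n}$, and the integral of $(G-t)^2$ over an interval of length $\ell$ is at least $\ell^3/12$.

Write the restriction of $\mu$ to $\{0,\dots,K\}$ as $(1-\mu_L)\mu'$, with $\mu'$ a probability vector. Since $\tau_i(\mu')\le1$, the last bracket is at least

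$$\big((1-\mu_L)^3+\mu_L^3\big)\tau_i(\mu')^2\ge\tfrac14\tau_i(\mu')^2.$$

Thus $\max_\nu H\ge\Lambda/(4\sqrt3)$ for every $(\mu,\gamma)$. By the minimax theorem, a single $\nu$ satisfies $H\ge\Lambda/(4\sqrt3)$ for all $(\mu,\gamma)$.

For this $\nu$, consider the bilinear expression

$$\sum_{i,l}\sqrt{\nu_l}\,g_{i,l}\Delta_{i,l}=\sum_k\mu_k\sum_iq_i(2k)-\sum_i\sum_k\gamma_{i,k}\,q_i(2k-1).$$

Its maximum over $\|g_i\|\le w_i/2$ is $H/2$. Its minimum over $(\mu,\gamma)$ is the left side of (16). A second application of the minimax theorem proves the lemma. $\square$

**Theorem 8.** *Fix a schedule. Consider any deterministic or randomized method that knows the schedule, the matrices $A_i$, the vector $b$, and the numbers $a_i,D_i,R$. Suppose that it learns about $f_i$ only through one evaluation of (2) at each event $k\in\{1,\dots,K+2\}$ with $i\in S_k$. The point and step size of this evaluation may depend on all results returned before event $k$. Then there is a problem in $\mathcal C$ on which the output satisfies*

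$$\operatorname{err}(\bar x)\ge\frac{R\Lambda}{14}$$

*with probability at least $1/2$.*

*Proof.* Take $\nu$ and $g_i$ from Lemma 7, and let $\eta,\delta>0$ be small. In $\mathbb R^{J+1}$, put

$$p_i=\big((1-\eta)g_i,\ \eta w_i/2\big),\qquad p_0=\sum_{i=1}^mp_i.$$

With $w_0=\sum_{i=1}^mw_i$, we have $\|p_i\|\le w_i/2$ for $i=0,\dots,m$. Let $\pi_j$ set all coordinates after the $j$th to zero. Let $E$ be a uniformly random $N\times(J+1)$ matrix with orthonormal columns $e_1,\dots,e_{J+1}$. For $i=0,\dots,m$, define

$$U_i=\operatorname{conv}\{\pi_jp_i:j\in\mathcal J_i\cup\{J+1\}\}+[-\delta,\delta]^{J+1},$$

$$Y_i=\{u\in\mathbb R^N:\|u\|\le w_0,\ E^Tu\in U_i\}.$$

*The problem.* Take $b=0$ and $A_i=\frac{a_i}{\sqrt2}[I,\,-I]$. Let $f_i$ be the indicator of

$$\frac{\sqrt2}{a_i}\Big(Y_i\times\frac{w_i}{w_0}Y_0\Big).$$

The point with blocks $x_i^*=\frac{\sqrt2}{a_i}\big(Ep_i,\frac{w_i}{w_0}Ep_0\big)$ is feasible, and $\|x_i^*\|\le D_i$. With $\lambda^*=0$, the problem belongs to $\mathcal C$. For any step size, an evaluation of (2) amounts to one projection onto $Y_i$ and one onto $Y_0$.

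*Truncated sets.* For $j\in\mathcal J_i$, put

$$Y_i^j=\{u:\|u\|\le w_0,\ \pi_jE^Tu\in\pi_jU_i\}\supseteq Y_i.$$

This set depends only on $e_1,\dots,e_j$. Because $\pi_j\pi_{j'}=\pi_{\min(j,j')}$ and $j\in\mathcal J_i$, the map $\pi_j$ sends the convex hull in the definition of $U_i$ into itself. Consequently,

$$u\in Y_i^j\ \text{ and }\ |\langle u,e_l\rangle|\le\delta\text{ for all }l>j\quad\Longrightarrow\quad u\in Y_i.\tag{17}$$

If the projection of a point onto $Y_i^j$ satisfies these inequalities, it is therefore also the projection onto $Y_i$.

*A simulated run.* Run the method, but answer at event $k$ with projections onto $Y_i^{2k-1}$ and $Y_0^{2k-2}$. Condition on the random seed of the method. By induction, the queries answered at event $k$ depend only on the $e_l$ with $l\le2k-3$. Hence each answer $u$ taken from a set with superscript $j$ depends only on $e_1,\dots,e_j$.

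Given these vectors, each $e_l$ with $l>j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

$$\Pr\big(|\langle u,e_l\rangle|>\delta\big)\le\frac{w_0^2}{\delta^2(N-J)}.$$

Write the simulated output as $\bar x_i=\frac{\sqrt2}{a_i}\big(\bar u_i,\frac{w_i}{w_0}\bar v_i\big)$. It depends only on $e_1,\dots,e_J$. The same estimate, with $l=J+1$, thus applies to those $\bar u_i$ and $\bar v_i$ whose norm is at most $w_0$.

The number of these inner products does not depend on $N$. For large $N$, with probability at least $1/2$, they are all at most $\delta$ in absolute value. On this event, (17) shows inductively that the simulated run is the true run.

*The error.* On the same event, either $f(\bar x)=+\infty$, or $\bar u_i\in Y_i$ and $\bar v_i\in Y_0$ for all $i\in[m]$. In the second case, put $\bar u_0=\sum_i(w_i/w_0)\bar v_i\in Y_0$, so that

$$A\bar x=\sum_{i=1}^m\bar u_i-\bar u_0.$$

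For $i=0,\dots,m$, represent $E^T\bar u_i$ as in the definition of $U_i$. Its last coordinate is at most $\delta$. The only generating point with a nonzero last coordinate is $p_i$, so the coefficient of $p_i$ is at most $4\delta/(\eta w_i)$. Pairing with the unit vector $e=\sum_{l\le J}\sqrt{\nu_l}\,e_l$ and using (16), we get

$$\|A\bar x\|\ge\Big\langle e,\ \bar u_0-\sum_{i=1}^m\bar u_i\Big\rangle\ge\frac{(1-\eta)\Lambda}{8\sqrt3}-O(\delta/\eta),$$

where the implied constant does not depend on $N$.

Since $8\sqrt3<14$, we can choose $\eta$, then $\delta$, and then $N$ so that $\operatorname{err}(\bar x)\ge R\Lambda/14$ with probability at least $1/2$ over $E$ and the seed. By Fubini's theorem, this holds for some fixed $E$. $\square$

*Remark 9.* Theorem 6 with $\varepsilon=34R\Lambda$ and Theorem 8 place the deterministic minimax error between $R\Lambda/14$ and $34R\Lambda$ on every schedule, and randomization does not change its order.

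The method does not need to know $\Lambda$. Suppose that some method, even one designed for the schedule, guarantees an error below $\varepsilon/476$ on $\mathcal C$. Then $34R\Lambda<\varepsilon$, so the APDM with target $\varepsilon$ succeeds on that schedule. It also recognizes this, because it may start closing as soon as $M\ge6R^2/\varepsilon^2$.

Theorem 8 even allows a job to be specified just before it returns. Thus staleness and ignorance of the schedule together cost only an absolute factor in accuracy.

*3.4. The Convergence.* We now keep the parameters constant and let the schedule be infinite, with no closing events. Let $x_i^k$ be the last result returned by block $i$ up to event $k$, or zero if there is none. Let $\hat z^k=(\hat u^k,\hat\lambda^k)$ be the point computed in Step 3.

**Theorem 10.** *Suppose that (1) has a KKT point, $\|A_i\|\le a_i$, and $\sum_i\beta a_i^2/r_i\le\theta<1$. In Step 2, use these $r_i$ throughout, and let $M$ be the largest integer satisfying (7). If every block belongs to infinitely many $S_k$, then $(x^k,\hat\lambda^k)$ converges to a KKT point.*

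*Proof.* We first examine the clock. It is nondecreasing, because its previous value remains admissible. If it were eventually constant, all jobs would return and all $C_i$ would equal $M$. Then $M+1$ would satisfy (7), a contradiction. Thus $M_k\to\infty$.

By (7), all $c_i$ and $M-C_i$ are bounded by a constant $B$. The total weight returned by any block therefore lies in $[M-2B,M]$, and every block returns infinitely many jobs. Each job has weight at least one. It follows that at most $4mB$ jobs return strictly between two consecutive returns of a given block.

Let $\Psi_k$ be the function after event $k$, and put $\psi_k=\Psi_k(\hat z^k)$. By the proof of Lemma 3 and the bound $B$, there are constants $\omega,\omega'>0$ such that

$$\omega\|z-\hat z^k\|^2\le\Psi_k(z)-\psi_k\le\omega'\|z-\hat z^k\|^2\qquad(z\in\mathcal F).\tag{18}$$

For any KKT point $(x^*,\lambda^*)$, put $z^*=(A_1x_1^*,\dots,A_mx_m^*,\lambda^*)$ and

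$$V_k=\Psi_k(z^*)+\sum_{\text{running jobs}}Q^{\rm out}(z^*)+\sum_i\frac{r_i}2\|x_i^*-x_i^k\|_{P_i}^2.$$

Issuing a job leaves this expression unchanged. At a KKT point the left side of (8) is nonnegative, so each returned job decreases it by at least $\frac{r_i}2\|x^+-x^\circ\|_{P_i}^2$. Moreover, $\psi_k\le V_k\le V_0$, and Lemma 3 and (18) give

$$\psi_k\ge\psi_{k-1}+\omega\|\hat z^k-\hat z^{k-1}\|^2+\sum_{\text{jobs returned at }k}Q^{\rm in}(\hat z^k).$$

Therefore $\hat z^k-\hat z^{k-1}\to0$. Along the returned jobs, $Q^{\rm in}(\hat z^k)\to0$ and $P_i(x^+-x^\circ)\to0$.

The point $\hat z^k$ changes only when a job returns. By the count above, its oscillation between consecutive returns of any block tends to zero. Hence both the pair $(u^+,\lambda^+)$ of the last returned job of block $i$ and the pair $(\hat u_i,\hat\lambda)$ of its running job differ from $(\hat u_i^k,\hat\lambda^k)$ by $o(1)$. In particular, $Ax^k\to b$.

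By (18) and $V_k\le V_0$, the sequences $\hat z^k$ and $\|x_i^k\|_{P_i}$ are bounded. So is $A_ix_i^k$, and hence so is $x^k$. Passing to the limit in (9), where $c\ge1$, shows that every cluster point of $(x^k,\hat\lambda^k)$ is a KKT point.

Use such a cluster point as $(x^*,\lambda^*)$. The sequence $V_k-\psi_k$ is nonnegative and nonincreasing. Along the corresponding subsequence it tends to zero, by (18) and the estimates above. It therefore tends to zero along the whole sequence. This gives $\hat z^k\to z^*$ and $\|x_i^k-x_i^*\|_{P_i}\to0$. Since $A_ix_i^k-\hat u_i^k\to0$, we conclude that $x^k\to x^*$. $\square$

## 4. Examples

We evaluate (5) analytically. Suppose that events $0,\dots,K$ occur in the time interval $[0,T)$, starting at time zero. Let $d_{i,n}$ be the duration of the $n$th job of block $i$, with the last job cut off at $T$. Choosing $\mu$ proportional to elapsed time gives

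$$\Lambda\le\frac1T\sum_{i=1}^ma_iD_i\,\bar d_i,\qquad\bar d_i^{\,2}=\frac1T\sum_nd_{i,n}^3.\tag{19}$$

Here $\bar d_i$ is the root mean square duration of the job that block $i$ is running at a uniformly random time.

(i) *Constant speeds.* Let every job of block $i$ take time $d_i\le T$. The block has at most $2T/d_i$ intervals, so $\tau_i(\mu)\ge d_i/(2T)$ for every $\mu$. Hence

$$\frac1{2T}\sum_iw_id_i\le\Lambda\le\frac1T\sum_iw_id_i.$$

This is a weighted-average dependence of the kind obtained for fixed rates in [10]. A synchronous method completes at most $T/\max_id_i$ rounds before closing. By Theorem 8 with $S_k=[m]$, its worst-case error is at least of order $R(\sum_iw_i)\max_id_i/T$. With equal $w_i$ and one block that is $m$ times slower than the rest, the APDM gains a factor of order $m$.

(ii) *Random speeds.* Let the durations be independent copies of a positive random variable $d$ with $\mathbb Ed^3<\infty$. By the law of large numbers, $\bar d_i^{\,2}\to\mathbb Ed^3/\mathbb Ed$ almost surely as $T\to\infty$. The effective delay in (19) is therefore independent of $m$. A synchronous round has mean duration $\mathbb E\max_{i\le m}d_{i,1}$, which tends to infinity with $m$ whenever $d$ is unbounded.

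(iii) *Speeds that do not overlap.* Let one block spend the first half of the time on a single job, and let another do so in the second half. One of these two jobs has $\mu$-mass at least $1/2$. Thus $\Lambda\ge\min(w_1,w_2)/\sqrt8$, however many jobs each block completes in its other half. The numbers of completed jobs alone do not determine the attainable error.

## 5. Conclusions

The shared parameter budget of Ma, Ni, Zhu, and Yu extends to arbitrary delays once each block is charged for its squared backlog. With constant parameters, the resulting scheme converges whenever a KKT point exists and no block stops. With the parameters (13), it matches the minimax error of resolvent-based methods on every schedule, up to an absolute constant, and this error is given by the convex program (5).

The optimality statement concerns the averaged output, assumes known bounds $a_i,D_i,R$, includes two closing rounds, and does not charge the coordinator's arithmetic. The constants have not been optimized, and the scheme has not been tested numerically.
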